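# Which Terminal Costs of the SEIR Model Have a Closed Form?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model predictive control (MPC) of the SEIR model, the cost of the uncontrolled epidemic serves as a terminal cost. We determine when it has a closed form. A closed form may use finitely many arbitrary analytic functions of one variable, arithmetic, derivatives, primitives of closed one-forms, and implicit functions. For all positive rates and every polynomial stage cost vanishing at the disease-free states, the terminal cost either is a polynomial in the state and the final susceptible fraction or has no closed form on any open set. A finite linear system decides which case occurs. The stage cost $I^2$ is of the first kind and $E^2+I^2$ is of the second. The same method excludes closed forms for the peak of a rising epidemic and for the surfaces of constant-input orbits that touch an infection cap. It also proves a nonintegrability conjecture of Yagasaki. Finally, we give an explicit substitute for the terminal cost, valid below the herd immunity threshold.

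## 1 Introduction

Predictive control of an epidemic has to account for the infections that occur after the prediction horizon. Sauerteig et al. [1] do so for the SEIR model by means of the terminal cost
$$J_f(x)=\int_0^\infty E(t)^2+I(t)^2\,\mathrm dt,$$
evaluated along the uncontrolled trajectory from $x$. They show that $J_f$ is bounded. They also use admissible and invariant sets whose boundaries are obtained by numerical integration, following [2]. It is natural to ask whether $J_f$ can be written down and, if not, which stage costs would allow this.

For the SIR model the orbits are elementary curves [3], and polynomial costs can be integrated along them. For the SEIR model, accurate approximations of the solutions and the peak are known [4, 5, 6]. The paper [7] represents each solution through the solution of an auxiliary scalar initial value problem.

The closest negative result is due to Yagasaki [8]. If the ratio of the latency rate to the removal rate is irrational or equal to one, he shows that the model is not integrable in the sense of Bogoyavlenskij by functions rational in $S,E,I,e^S,e^E,e^I$. He conjectures the same for the remaining rational ratios other than $0$ and $-1$. Such a result does not decide our question. Some costs do have a formula, and that formula involves the Lambert function, which lies outside his class.

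In this paper, we therefore admit *all* analytic functions of one variable. The study of such superpositions goes back to Hilbert and Ostrowski [9], see also [10]. Our proofs reduce the existence of a formula to a few linear equations for rational functions. Obstructions of this kind are familiar from the work of Singer [11] and Casale [12] on first integrals. We verify them for the SEIR model and extend the argument to cost functions and invariant surfaces.

Section 2 introduces the model and the notion of closed form, and collects the algebraic facts we need. Section 3 contains the main result (Proposition 1) and applies it to $J_f$. Section 4 treats orbits, the peak, and Yagasaki's conjecture. Section 5 constructs a substitute for $J_f$.

Subscripts $q,y,z,h,s$ denote partial derivatives, and $\operatorname{trdeg}$ denotes transcendence degree.

## 2 The SEIR model

### 2.1 System dynamics and costs

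We consider
$$\dot S=-\beta SI,\qquad \dot E=\beta SI-\eta E,\qquad \dot I=\eta E-\gamma I \tag{1}$$
with constant rates $\beta,\gamma,\eta>0$. The state $x=(S,E,I)$ lies in $\Pi=\{x\in[0,1]^3: S+E+I\le1\}$, whose interior is denoted by $\Pi^\circ$. Every trajectory converges to an equilibrium $(S_\infty,0,0)$, and $E$ and $I$ are integrable because $S+E$ and $S+E+I$ have the derivatives $-\eta E$ and $-\gamma I$.

A *stage cost* is a real polynomial $\ell(S,E,I)$ with $\ell(S,0,0)\equiv0$. Its *terminal cost*
$$J_\ell(x)=\int_0^\infty \ell(x(t))\,\mathrm dt,\qquad x(0)=x,$$
is finite. It satisfies $\mathcal LJ_\ell=-\ell$, where $\mathcal L$ is the derivative along (1).

The function $H=S\exp(-\beta(S+E+I)/\gamma)$ is conserved. We call its nonzero level sets *leaves*. On $\Pi^\circ$ we have $H<\gamma/(\beta e)$. Also $S_\infty\le\gamma/\beta$, since otherwise $E+I$ would increase forever. Hence
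$$S_\infty=-\tfrac\gamma\beta\,W_0\big(-\tfrac\beta\gamma H\big), \tag{2}$$
where $W_0$ is the principal branch of the Lambert function.

We use the linear coordinates
$$q=-\tfrac\beta\gamma(S+E+I),\qquad y=\beta I,\qquad z=\beta\eta S.$$
With $a=\eta+\gamma$, $b=\eta\gamma$ and $w=bq+z$, system (1) becomes $\dot q=y$, $\dot y=-ay-w$, $\dot z=-yz$. Thus
$$\mathcal L=\mathcal L_0-z(\partial_y+y\partial_z),\qquad \mathcal L_0=y\partial_q-(ay+bq)\partial_y .$$
A leaf is given by $z=ce^{-q}$ with $c\ne0$, and $(q,y)$ are coordinates on it.

All lemmas below remain valid for complex rates with $\beta ab\neq0$.

### 2.2 Closed forms

**Definition 1.** A *closed-form algebra* on a ball in $\mathbb C^n$ is an algebra of holomorphic functions
$$\mathcal R=\mathbb C\big[\psi_j^{(k)}\circ u_j:\ 1\le j\le m,\ k\ge0\big]$$
that contains the coordinates and $u_1,\dots,u_m$ and is closed under partial differentiation. Here the $\psi_j$ are arbitrary holomorphic functions of one variable.

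A function of real or complex variables *has a closed form near a point* if it agrees there with an element of such an algebra. A surface has a closed form near a point if it is the zero set there of such a function with nonzero gradient.

The next lemma shows that this captures the usual meaning of a formula.

**Lemma 1.** *Finitely many germs lie in a common closed-form algebra if they are obtained from constants and coordinates by finitely many of the following operations: sums and products, partial derivatives, composition with a holomorphic function of one variable, primitives of closed one-forms, substitution, and solution of a system of equations with invertible Jacobian.*

*Proof.* Two closed-form algebras generate another one, so it suffices to treat one operation at a time. Sums, products and derivatives stay in $\mathcal R$. For a composition $\psi\circ u$, adjoin all $\psi^{(k)}\circ u$. This includes reciprocals. A primitive is adjoined as a new $u_j$ with $\psi_j=\mathrm{id}$.

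If a map $\Phi$ has components in $\mathcal R'$, then $\mathcal R'$ and $\mathcal R\circ\Phi$ generate a closed-form algebra by the chain rule. Finally, let $\Phi(s)=(s,g(s))$ solve equations from $\mathcal R$. Adjoin to $\mathcal R\circ\Phi$ the reciprocal of the Jacobian determinant. The result is closed under differentiation by Cramer's rule. ∎

**Remark 1.** Every Liouvillian function has a closed form near a generic point. So does every finite expression in special functions of one variable, including tabulated solutions of (1). Infinite series in several variables and general parameter-dependent integrals are not admitted. Some such restriction is necessary, as $J_\ell$ is itself an integral with parameters.

### 2.3 Polynomial and rational solutions

Let $C\supseteq\mathbb C$ be a field of constants and $K=C(q,y,z)$. Give $q$ and $y$ the weight $1$ and $z$ the weight $2$. The weight of a polynomial $G$ is the largest weight of its monomials, and $G_n$ denotes its part of weight $n$. Put $h=y^2/2-z$.

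**Lemma 2.** *Let $G\in C[q,y,z]$ have weight $n\ge1$, let $k\in C$, and put $r=(\mathcal L-k)G$. Then $r$ is nonzero of weight $n$ or $n+1$, and $z$ divides $r_{n+1}$. If $r_{n+1}=0$, then $G_n=\Gamma(q,h)$ for a polynomial $\Gamma$, and*
$$r_n(q,y,0)=y(\Gamma_q-bq\Gamma_h)-(2ah\Gamma_h+k\Gamma)\quad\text{at }h=y^2/2. \tag{3}$$

*Proof.* The operator $\mathcal L_0$ preserves weights, so $r_{n+1}=-z(\partial_y+y\partial_z)G_n$ and there are no higher terms. The kernel of $\partial_y+y\partial_z$ is $C[q,h]$. If $r_{n+1}=0$, then $G_n=\Gamma(q,h)$ and $r_n=(\mathcal L_0-k)G_n$, which gives (3).

Suppose that (3) vanishes. Its odd part in $y$ gives $\Gamma_q=bq\Gamma_h$. Hence $\Gamma$ is a nonzero multiple of $(h+bq^2/2)^m$ with $m=n/2\ge1$. The even part then gives $2amh+k(h+bq^2/2)=0$, which contradicts $ab\ne0$. ∎

**Lemma 3.** *Up to a constant factor, $z$ is the only irreducible polynomial $Q$ that divides $\mathcal LQ$. Moreover, let $G\in K$ and $k\in C$. If $y^{d+1}(\mathcal L-k)G$ is a polynomial for some $d\ge0$, then $y^dG$ is a polynomial.*

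*Proof.* Let $\mathcal LQ=\mu Q$ with $z\nmid Q$. The polynomial $\mu$ has weight at most one, so it does not contain $z$. Setting $z=0$ gives $\mathcal L_0Q(q,y,0)=\mu Q(q,y,0)$. Since $\mathcal L_0$ does not raise degrees, $\mu$ is constant. This contradicts Lemma 2.

Consequently, a pole of $G$ of order $j\geq 1$ along an irreducible $Q$ other than $z$ produces a pole of $(\mathcal L-k)G$ of order $j+1$. It remains to exclude a pole along $z$.

Suppose that $G=z^{-j}(g+O(z))$ with $j\ge1$ and $0\ne g\in C(q,y)$. The coefficient of $z^{-j}$ in $(\mathcal L-k)G$ is $(\mathcal L_0-k)g+jyg$. It is nonzero because the last term has the larger degree, where the degree of a fraction is that of the numerator minus that of the denominator. This contradicts the hypothesis. ∎

We now take $q$ as the independent variable. Define
$$\phi=-a-\frac wy,\qquad D=\frac1y\mathcal L=\partial_q+\phi\,\partial_y-z\partial_z,\qquad D_m=D+m\phi_y\quad(m\in\mathbb Z).$$
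Since $\phi_y=w/y^2$, we have
$$y\,D_m(y^mG)=y^m(\mathcal L-ma)G. \tag{4}$$

**Lemma 4.** *Let $r\in C[q,y,z]$ with $r(0,0,0)=0$. The following assertions hold for $g\in K$.*

1. *If $D_mg=0$, then $g=0$ for $m\neq0$, and $g\in C$ for $m=0$.*
2. *The equation $D_1g=\phi_{yy}+\partial_y(r/y)$ has no solution.*
3. *The equation $D_2g=\phi_{yyy}$ has no solution.*
4. *The equation $D_{-1}g=z\phi_z$ has no solution.*
5. *Every solution of $D_1g=\partial_y(r/y)$ is a polynomial.*

*Proof.* In each case, write $g=y^mG$ and use (4).

1\) By Lemma 3, $G$ is a polynomial. By Lemma 2 it is constant, and then $maG=0$.

2\) and 3) The equations become
$$(\mathcal L-a)G=-2wy^{-3}+\partial_y(r/y)\qquad\text{and}\qquad(\mathcal L-2a)G=6wy^{-5}.$$
By Lemma 3, $y^{2m}G$ is a polynomial, with $m=1$ and $m=2$ respectively. Set $z=0$ and compare the homogeneous parts of degree $-2m$ in $(q,y)$. That part of $G$ is $cy^{-2m}$ with $c\in C$, so the left side contributes
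$$cm\,(ay^{-2m}+2bqy^{-2m-1}).$$
As $r$ has no constant term, the right side contributes a nonzero multiple of $qy^{-2m-1}$. This is impossible since $a\ne0$.

4\) The equation becomes $(\mathcal L+a)G=-yz$, so $G$ is a polynomial by Lemma 3. Then $\tilde G=G-z-ay$ satisfies $(\mathcal L+a)\tilde G=abq$. Lemma 2 forces $\tilde G=c_1q+c_0$. This gives $c_1y+ac_1q+ac_0=abq$, which is impossible.

5\) Apply Lemma 3 with $d=1$ to $(\mathcal L-a)G=\partial_y(r/y)$. ∎

## 3 Terminal costs in closed form

A closed form leaves room for only finitely many algebraically independent quantities that obey algebraic differential equations along the orbits. We show that the derivatives of $J_\ell$ across the orbits supply infinitely many, unless $\ell$ is the derivative of a polynomial.

### 3.1 An obstruction to closed forms

A ring $A$ with a derivation $D$ is *simple* if $0$ and $A$ are its only $D$-stable ideals. In a simple ring, every nonzero $g$ with $Dg\in gA$ is a unit. Every homomorphism from a simple ring to a field that commutes with the derivations is injective. The following criterion is known and is usually attributed to Shamsuddin.

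**Lemma 5.** *Let $A\supseteq\mathbb Q$ be simple, and extend $D$ to $A[t]$ by $Dt=\lambda t+\mu$ with $\lambda,\mu\in A$. If $A[t]$ is not simple, then there is $Q\in t+A$ with $DQ=\lambda Q$.*

*Proof.* Take a nonzero proper $D$-stable ideal, and let $d\ge1$ be the least degree of its nonzero elements. The coefficients of $t^d$ in its elements of degree at most $d$ form a nonzero $D$-stable ideal of $A$. So the ideal contains a monic $P=t^d+ct^{d-1}+\cdots$. By minimality, $DP-d\lambda P=0$. The coefficient of $t^{d-1}$ shows that $Q=t+c/d$ has the required property. ∎

**Lemma 6.** *Let $M$ be the fraction field of a closed-form algebra, $D$ a vector field with coefficients in $M$, and $C=\{g\in M:Dg=0\}$. Let $q,y,z\in M$ satisfy $yz\neq0$, $Dq=1$, $Dy=\phi(q,y,z)$ and $Dz=-z$.*

1. *The elements $q,y,z$ are algebraically independent over $C$, so $K=C(q,y,z)\subseteq M$.*
2. *Let $A_1\subset A_2\subset\cdots$ be domains containing $K$, with compatible extensions of $D$ and with $\operatorname{trdeg}(A_n/K)=n$. If there is a $K$-homomorphism $\bigcup_n A_n\to M$ commuting with $D$, then some $A_n$ is not simple.*

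*Proof.* 1) A relation between $q$ and $z$ over $C$, restricted to a generic integral curve of $D$, would make $e^{-q}$ algebraic over $\mathbb C(q)$. So the kernel of $C[q,y,z]\to M$ is a prime ideal of height at most one. It is stable under $\mathcal L=yD$. If it were nonzero, it would be generated by $z$ according to Lemma 3, whereas $z\ne0$ in $M$.

2\) If $Du_j=0$, then all $\psi_j^{(k)}(u_j)$ lie in $C$. Otherwise,
$$\psi_j^{(k+1)}(u_j)=D\big(\psi_j^{(k)}(u_j)\big)/Du_j .$$
Thus $M$ is generated over $C$ by the finitely many elements $u_j,\psi_j(u_j)$ and their iterated $D$-derivatives.

Among these elements, select a maximal family whose derivatives of all orders are algebraically independent over $C$. Let $M'$ be the field these derivatives generate over $C$. Every remaining generator satisfies an algebraic differential equation over $M'$, so $N=\operatorname{trdeg}(M/M')$ is finite.

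Let $F$ be a $D$-stable field with $C\subseteq F\subseteq M$ and $\operatorname{trdeg}(F/C)<\infty$. Its differential transcendence degree over $C$ is zero. This degree is additive in towers [13, Ch. II], so the derivatives of the selected family remain algebraically independent over $F$. Hence
$$\operatorname{trdeg}(F/C)=\operatorname{trdeg}(FM'/M')\le N.$$
If all $A_n$ were simple, they would embed into $M$, and their fraction fields would violate this bound. ∎

### 3.2 Classification

We can now prove the main result.

**Proposition 1.** *For all $\beta,\gamma,\eta>0$ and every stage cost $\ell\neq 0$, the following are equivalent.*

1. *$J_\ell$ has a closed form near some point of $\Pi^\circ$.*
2. *The restriction of $J_\ell$ to some leaf has a closed form near some point of $\Pi^\circ$.*
3. *There is a real polynomial $G(S,E,I)$ of degree at most $2\deg\ell$ with $\mathcal LG=-\ell$.*

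*In this case, $J_\ell(x)=G(x)-G(S_\infty,0,0)$ on all of $\Pi$.*

*Proof.* Under 3), integration gives the stated formula, and (2) gives 1). Lemma 1 shows that 1) implies 2).

Assume 2) and put $r=-\ell$. Let $M$ be the fraction field of a closed-form algebra in the variables $(q,y)$ that contains $J_\ell$ and $z=ce^{-q}$. Lemma 6 applies with $D=\partial_q+\phi\partial_y$ and provides $C$ and $K$.

Differentiating $DJ_\ell=r/y$ shows that the functions $\partial_y^kJ_\ell$, $k\geq1$, solve
$$Dt_k=\partial_y^k(r/y)-\sum_{i=1}^k\binom ki(\partial_y^i\phi)\,t_{k-i+1}. \tag{5}$$
Regard the $t_k$ as indeterminates and use (5) to extend $D$ to $A_n=K[t_1,\dots,t_n]$. By Lemma 6, there is a least $n\ge1$ for which $A_n$ is not simple. Lemma 5 yields $Q\in t_n+A_{n-1}$ with $D_nQ=0$, where $A_0=K$.

We claim that $n=1$. With $\partial_k=\partial/\partial t_k$, equation (5) gives
$$\partial_kD_m=D_{m-k}\partial_k-\binom{k+1}2\phi_{yy}\partial_{k+1}+\big(\text{multiples of }\partial_j,\ j>k+1\big). \tag{6}$$
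Suppose that $n\ge2$. Applying $\partial_{n-1}$ to $D_nQ=0$ shows that $g=\partial_{n-1}Q/\binom n2\in A_{n-1}$ satisfies
$$D_1g=\phi_{yy}.$$
By Lemma 4(2), $g\notin K$. Let $k$ be the largest index with $\partial_kg\ne0$. Then (6) gives $D_{1-k}\partial_kg=0$. As $A_{n-1}$ is simple, $\partial_kg$ is a unit and therefore lies in $K$. Lemma 4(1) now gives $k=1$ and $\partial_1g=c_1\in C$.

Thus $g=c_1t_1+g_0$ with $g_0\in K$, and $D_1g_0=\phi_{yy}-\partial_y(c_1r/y)$. This contradicts Lemma 4(2) and proves the claim.

Consequently, $Q=t_1-g$ with $g\in K$ and $D_1g=\partial_y(r/y)$. By Lemma 4(5), $g$ is a polynomial over $C$. Applying a $\mathbb C$-linear projection $C\to\mathbb C$ to its coefficients, we may assume that $g\in\mathbb C[q,y,z]$.

Choose a polynomial $\tilde G$ with $\partial_y\tilde G=g$. Since $\partial_yD=D_1\partial_y$, the function $D\tilde G-r/y$ does not depend on $y$, so it lies in $\mathbb C[q,z]$. On this ring $D=\partial_q-z\partial_z$ is surjective. Correcting $\tilde G$ by an element of $\mathbb C[q,z]$ and taking real parts gives a real polynomial $G$ with $\mathcal LG=r$. By Lemma 2, the weight of $G$ is at most that of $r$, which is at most $2\deg\ell$. ∎

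**Remark 2.** Condition 3) is a finite linear system for the coefficients of $G$. Condition 2) shows that nothing is gained by letting the special functions in a formula depend, in any manner, on $H$ and on the rates.

The next result solves this linear system for the most common costs.

**Proposition 2.** *Let $\beta,\gamma,\eta>0$.*

1. *A stage cost that depends only on $I$ has a closed-form terminal cost if and only if its degree is at most two. In particular,*
$$J_{I^2}(x)=\frac{I^2+\frac\eta\gamma\big((S+E+I)^2-S_\infty^2\big)-\frac{2\eta}\beta(S-S_\infty)}{2(\eta+\gamma)}. \tag{7}$$
2. *A stage cost of degree at most two has a closed-form terminal cost if and only if its coefficients of $E^2$ and $SE$ agree.*

*Hence $J_f=J_{E^2+I^2}$ has no closed form near any point of $\Pi^\circ$, not even on a single leaf. The same holds for every positive definite quadratic form in $(E,I)$.*

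*Proof.* Call a polynomial *exact* if it equals $\mathcal LG$ for a polynomial $G$, and write $\equiv$ for equality up to an exact polynomial.

1\) We have $\mathcal L(S+E+I)=-\gamma I$ and
$$\mathcal L\Big(I^2+\tfrac\eta\gamma(S+E+I)^2-\tfrac{2\eta}\beta S\Big)=-2(\eta+\gamma)I^2. \tag{8}$$
So $I$ and $I^2$ are exact, and (7) follows.

Conversely, let $\mathcal LG$ be a monic polynomial in $y$ of degree $n\geq1$. It contains no multiple of $z$. By Lemma 2, $G$ has weight $n$ and
$$y^n=y(\Gamma_q-bq\Gamma_h)-2ah\Gamma_h\quad\text{at }h=y^2/2.$$
If $n$ is odd, then $\Gamma_h=0$. So $y^{n-1}=\Gamma_q$ depends only on $q$, and $n=1$. If $n$ is even, then $\Gamma_h$ is a nonzero multiple of $h^{n/2-1}$, and $\Gamma_q=bq\Gamma_h$. Differentiating the last equation with respect to $h$ gives $\Gamma_{hh}=0$, so $n=2$.

2\) Applying $\mathcal L$ to $S$, $S+E$, $I^2$ and $(S+E)^2$ shows that $SI$, $E$, $EI$ and $E^2+SE$ are exact as well. It remains to show that $SE$ is not.

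Since $\beta\eta E=\mathcal Ly+\gamma y$, we have $(\beta\eta)^2SE=z\mathcal Ly+\gamma yz$. All elements of $y\,\mathbb R[q,z]$ are exact, because $D$ is surjective on $\mathbb R[q,z]$. Furthermore,
$$\mathcal L(yz)=z\mathcal Ly-y^2z,\qquad \mathcal L(y^3/3)=-ay^3-bqy^2-y^2z,\qquad \mathcal L(qy^2)=y^3-2aqy^2-2yqw.$$
Therefore
$$(\beta\eta)^2SE\equiv y^2z\equiv-ay^3-bqy^2\equiv-\Big(a+\frac b{2a}\Big)y^3 .$$
This is not exact by 1). ∎

Identity (8) is the energy balance of the damped oscillator $\ddot q+a\dot q+bq+ce^{-q}=0$. A quadratic first integral in the undamped case $a=0$ is noted in [8].

## 4 Orbits, peak and infection cap

The same obstruction applies to families of orbits.

**Proposition 3.** *Let $\beta,\gamma,\eta\in\mathbb C$ with $\beta\gamma\eta(\eta+\gamma)\ne0$.*

1. *No nonconstant first integral on a connected open piece of a leaf has a closed form.*
2. *A surface in $\{S\ne0\}$ that is tangent to (1) and has a closed form near a point is contained in a leaf near that point.*

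*Proof.* We show that a counterexample to either assertion yields a closed-form function $Y(q,s)$ with
$$Y_q=\phi(q,Y,ce^{\kappa s-q}),\qquad c\neq0,\quad\kappa\in\{0,1\}.$$

In 1), a nonconstant first integral $F$ has $F_y\not\equiv0$. Solving $F(q,Y)=s$ near a generic point gives $\kappa=0$ and $Y_s\ne0$.

In 2), suppose that $H$ is not constant on the surface. A tangent surface cannot lie in $\{y=0\}$, since it would then lie in the line $y=w=0$. As $\mathcal Lq=y$ and $\mathcal LH=0$, the functions $q$ and $s=q+\log z$ are coordinates on the surface near a generic point. Writing it as $y=Y(q,s)$ gives $\kappa=1$. In both cases $Y$ has a closed form by Lemma 1.

Apply Lemma 6 in the variables $(q,s)$, with $D=\partial_q$, $y=Y$ and $z=ce^{\kappa s-q}$. For indeterminates $t_k$, put $T=y+\sum_{k\ge1}t_k\varepsilon^k$ and define $Dt_k$ by comparing coefficients in
$$DT=\phi(q,T,ze^{\kappa\varepsilon}).$$
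The map $t_k\mapsto\partial_s^kY/k!$ commutes with $D$. Let $A_n=K[t_1,\dots,t_n]$ if $\kappa=1$, and $A_n=K[t_1^{\pm1},t_2,\dots,t_n]$ if $\kappa=0$. By Lemma 6, it suffices to prove that all $A_n$ are simple.

If $A_{n-1}$ is simple and $A_n$ is not, where $n\ge2$, then Lemma 5 gives
$$Q\in t_n+A_{n-1},\qquad D_{-1}Q=0. \tag{9}$$
So we have to show that $A_1$ is simple and that (9) is impossible for simple $A_{n-1}$.

*Case $\kappa=1$.* We have $Dt_1=\phi_yt_1+z\phi_z$, so $A_1$ is simple by Lemmas 5 and 4(4). Assume (9). The definition of $D$ gives
$$\partial_kD_m=D_{m+1}\partial_k+\lambda\,\partial_{k+1}+\big(\text{multiples of }\partial_j,\ j>k+1\big),\qquad\lambda=\phi_{yy}t_1+z\phi_{yz}.$$
Thus $g=-\partial_{n-1}Q\in A_{n-1}$ satisfies $Dg=\lambda$.

For $m\ne0$, the operator $D_m$ is injective on $A_{n-1}$. Indeed, a nonzero element of its kernel would be a unit and hence lie in $K$, contrary to Lemma 4(1).

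If the largest $k$ with $\partial_kg\ne0$ were at least $2$, we would obtain $D_1\partial_kg=0$. Hence $g\in K[t_1]$. Then $D_1\partial_1g=\phi_{yy}$ and $D_2\partial_1^2g=0$. So $\partial_1g\in K$, contradicting Lemma 4(2).

*Case $\kappa=0$.* In a nonzero $D$-stable ideal of $A_1$, choose a nonzero element with the fewest monomials and normalise it to $1+\sum_{m\ne0}g_mt_1^m$. Its derivative $\sum_{m\ne0}(D_mg_m)t_1^m$ has fewer monomials and so vanishes. By Lemma 4(1), all $g_m$ are zero. Hence $A_1$ is simple.

Assume (9). A nonzero element of $A_{n-1}$ killed by $D$ is a unit $gt_1^m$, so it lies in $C$ by Lemma 4(1). Grade $A_n$ by $\deg t_k=k$. As $D$ preserves degrees, we may take $Q$ homogeneous. Then $P=Q/t_1$ has degree $n-1$ and $DP=0$.

For $j\ge1$, define $K$-linear derivations by
$$e_jT=\varepsilon^{j+1}\partial_\varepsilon T,\qquad\text{that is,}\qquad e_j=\sum_{k>j}(k-j)t_{k-j}\partial_k.$$
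Evaluating on $T$ shows that $[e_j,D]=0$ and $[e_i,e_j]=(i-j)e_{i+j}$. The element $e_jP\in A_{n-1}$ is killed by $D$ and has degree $n-1-j$. So $e_jP=0$ for $1\le j\le n-2$, while $e_{n-1}P=1$. We distinguish three cases.

- If $n\ge4$, this contradicts $[e_{n-2},e_1]=(n-3)e_{n-1}$.
- If $n=2$, then $P=t_2/t_1-gt_1$ with $g\in K$. We obtain $0=DP=(\phi_{yy}/2-D_1g)t_1$, contradicting Lemma 4(2).
- If $n=3$, then $P-t_3/t_1+t_2^2/t_1^2\in A_2$ is killed by $e_1$, which acts on $A_2$ as $t_1\partial_2$. So it equals $-gt_1^2$ with $g\in K$. Using
$$Dt_2=\phi_yt_2+\tfrac12\phi_{yy}t_1^2,\qquad Dt_3=\phi_yt_3+\phi_{yy}t_1t_2+\tfrac16\phi_{yyy}t_1^3,$$
we obtain $0=DP=(\phi_{yyy}/6-D_2g)t_1^2$, contradicting Lemma 4(3). ∎

**Corollary 1.** *Let $\beta,\gamma,\eta>0$ and $I_{\max}\in(0,1)$. None of the following has a closed form near any point.*

1. *The prevalence $I(t,s)$ of an analytic family of solutions $x(t,s)\in\Pi^\circ$ with $\partial_tx$ and $\partial_sx$ linearly independent.*
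2. *The peak $\max_{t\ge0}I(t)$ as a function of the initial state in $\Pi^\circ\cap\{\eta E>\gamma I\}$, even when restricted to a leaf.*
3. *A surface in $\Pi^\circ$ swept out by orbits that touch the plane $I=I_{\max}$ tangentially.*

*Proof.* 1) A closed form for $I$ gives closed forms for $E=(\dot I+\gamma I)/\eta$ and $S=(\dot E+\eta E)/(\beta I)$. By Lemma 1, the surface swept out has a closed form, so it lies in a leaf. On this leaf, $s$ is a nonconstant closed-form first integral, which is impossible.

2\) and 3) On the curve $\eta E=\gamma I$ within a leaf, we have
$$(1+\gamma/\eta)I=\text{const}-S+(\gamma/\beta)\log S.$$
The right side is strictly concave. So a leaf contains at most two orbits on which $I$ has a prescribed critical value. Hence the peak, which is a local first integral where $\dot I>0$, is not constant on any open piece of a leaf. Likewise, no piece of the surface in 3) lies in a leaf. Proposition 3 applies. ∎

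The boundary pieces of the admissible and the maximal robust positively invariant set that are computed in [1, 2] by backward integration from the cap are of type 3) for as long as the extremal input stays constant.

Following [8], system (1) is *Bogoyavlenskij-integrable* if, for some $k\in\{1,2,3\}$, there are $k$ commuting, generically independent vector fields, one of which is $\mathcal L$, with $3-k$ generically independent common first integrals.

**Corollary 2.** *For complex rates with $\beta\gamma\eta(\eta+\gamma)\ne0$, system (1) is not Bogoyavlenskij-integrable on any ball by vector fields and integrals from a closed-form algebra. In particular, for $\beta\gamma\neq0$ and $\eta/\gamma\in\mathbb Q\setminus\{0,\pm1\}$, it is not integrable by functions rational in $S,E,I,e^S,e^E,e^I$, as conjectured in [8].*

*Proof.* By Proposition 3(1), every closed-form first integral $F$ satisfies $\mathrm dF\wedge\mathrm dH=0$. This excludes $k=1$.

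If $k=3$, the one-forms dual to the three fields are closed. Near a generic point, two of them have independent closed-form first integrals as primitives, which is again impossible.

If $k=2$, the common first integral is functionally dependent on $H$, so the second field $Z$ is tangent to the leaves. On a leaf through a generic point, the one-form $\theta$ with $\theta(\mathcal L)=0$ and $\theta(Z)=1$ is closed. Its primitive contradicts Proposition 3(1). ∎

## 5 Case study: a substitute terminal cost

Although $J_f$ has no closed form, the scheme of [1] can be given an explicit terminal cost. Let $\beta$ and $\gamma$ be the nominal rates. Apart from equilibria, the terminal set of [1] lies in the forward invariant region $S\le\gamma/\beta$. With $J_{I^2}$ from (7), define
$$\tilde J=\frac{E^2}{2\eta}-\frac{\gamma I^2}{2\eta^2}+\Big(1+\frac{\gamma^2}{\eta^2}\Big)J_{I^2}.$$
At equilibria, $S_\infty=S$ and $\tilde J=J_f=0$.

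**Proposition 4.** *On $\Pi\cap\{S\le\gamma/\beta\}$, we have*
$$\mathcal L\tilde J\le-(E^2+I^2)\qquad\text{and}\qquad J_f\le\tilde J\le\Big(1+\frac\gamma{2\eta}\Big)J_f .$$

*Proof.* Direct differentiation gives
$$\mathcal L\tilde J=-E^2-I^2-\frac{\gamma-\beta S}{\eta}\,EI.$$
In the region considered, $0\le(\gamma-\beta S)EI\le\gamma(E^2+I^2)/2$. Since $\tilde J$ tends to zero along every trajectory, integration yields the bounds. ∎

The first inequality is the standard decrease condition for a terminal cost, here under the nominal input. For the rates $\gamma=1/6.5$ and $\eta=1/4.6$ used in [1], the second gives $J_f\le\tilde J\le1.36\,J_f$ on the whole terminal set. Evaluating $\tilde J$ requires one value of the Lambert function and no simulation.

## 6 Conclusions

For polynomial stage costs, the terminal cost of the SEIR model either is a polynomial in $S,E,I,S_\infty$ or has no closed form in the sense of Definition 1. In the stage cost $E^2+I^2$, it is the term $E^2$ that prevents a formula, and an explicit substitute is available below the herd immunity threshold. The peak of a rising epidemic and the surfaces of constant-input orbits tangent to the cap have no closed form either.

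Our arguments concern constant rates and exact local representations. They do not limit the accuracy of approximations, and they do not cover the optimal value function of the controlled problem or models with more compartments.
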